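\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Boundedness Proof for Path Following with Intermittent State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that follows a path through a region without state feedback must regain feedback before its errors become too large. Chen, Bell, Deptula, and Dixon showed that their observer--predictor design yields globally uniformly ultimately bounded errors under a minimum and a maximum dwell time condition. This paper gives a simpler proof of that theorem. As in the original analysis, the disturbance is bounded, the switching signal is piecewise constant, and the observer gain exceeds a Lipschitz constant of the drift that is valid along the trajectories. The proof bounds the error at a given time by looking back only to the most recent loss of feedback. It uses no minimum dwell time, no lower threshold, and no passage from one switching cycle to the next. The state-dependent maximum dwell time condition therefore suffices by itself, and the ultimate bound and the time needed to reach it are explicit.
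\end{abstract}

\section{Introduction}

Loss of state feedback forces an autonomous agent to steer by a prediction, and disturbances degrade that prediction until feedback returns. The errors then evolve as a switched system with one stable and one possibly unstable subsystem. Such systems are commonly analyzed by restricting how long each subsystem is active \cite{Liberzon}. For example, the results in \cite{Zhai} for linear systems and in \cite{Muller} for nonlinear systems require enough time in the stable subsystems to offset the growth in the unstable ones.

For path following, Chen, Bell, Deptula, and Dixon \cite[Theorem 1]{Chen} established global uniform ultimate boundedness under two conditions. A minimum dwell time with feedback drives a Lyapunov function below a threshold $V_T$, and a maximum dwell time without feedback keeps it below a bound $V_M$. Their proof solves a differential inequality on each half of a switching cycle and inverts the two solutions to obtain the two conditions, with a case distinction at $V_T$. The behavior over successive cycles is then conveyed by a figure. A footnote in \cite{Chen} observes that the minimum dwell time could be removed by changing the design so that the estimate is reset to the measured state.

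Several later results build on this approach. In \cite{Le}, intermittent measurements are used to relax the dwell time condition. The two conditions of \cite{Chen} are rederived in \cite[Theorem 1]{QureshiGP} for a field mapping problem, again by treating both halves of each cycle. In \cite[Theorem 2]{QureshiMRE}, the analysis is extended to unknown parameters, and the cycles are joined by induction. Both \cite{QureshiGP} and \cite{QureshiMRE} keep the minimum dwell time condition.

The development here starts from the observation that no balance between growth and decay has to be proved. The maximum dwell time in \cite{Chen} is computed from the actual error at the instant feedback is lost, so it already accounts for the entire past. At any given time, either feedback has never been lost and the error has been decaying, or the condition for the latest loss bounds the error directly. This dichotomy proves the theorem of \cite{Chen} for the unchanged design and with the same constants, while one of its two dwell time hypotheses goes unused.

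The original proof is not long, and the saving is in its switching argument. The design, the Lyapunov function, and the two bounds on its derivative are due to \cite{Chen}; the bounds are rederived below. The only other tool is the classical integrating factor behind Gr\"onwall's inequality (cf.\ \cite{Khalil}). Deadlines computed from the latest measured state are also familiar from self-triggered control \cite{Heemels}.

Sections \ref{sec:model}--\ref{sec:controller} recall the model, objective, and design of \cite{Chen}. Section \ref{sec:analysis} contains the theorem and its complete proof. Section \ref{sec:trajectory} checks that the same estimate supports the trajectory design rule of \cite{Chen}, and the Appendix applies the argument to a longer, sharp maximum dwell time.

\section{System Model\label{sec:model}}

The state $x(t)\in\mathbb{R}^n$ evolves for $t\geq0$ according to
\begin{equation}
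\dot x=f(x,t)+v+d,\label{eq:plant}
\end{equation}
where $f$ is the locally Lipschitz drift, $v$ is the control input, and the disturbance satisfies $\|d(t)\|\leq\bar d$ for a constant $\bar d\geq0$. All norms are Euclidean.

\section{State Estimate and Control Objective\label{sec:objective}}

The state can be measured only in a closed region $\mathcal{F}\subset\mathbb{R}^n$. The agent tracks a reference $\bar x_d(t)$ that alternates between $\mathcal{F}$ and a desired path outside $\mathcal{F}$. Given a state estimate $\hat x(t)$, let
\begin{equation}
e_1\triangleq\hat x-\bar x_d,\quad e_2\triangleq x-\hat x,\quad
z\triangleq\begin{bmatrix}e_1^T&e_2^T\end{bmatrix}^T.\label{eq:errors}
\end{equation}

The objective is to show that $z$ is \emph{globally uniformly ultimately bounded}. That is, there is a constant $b$ and, for each $r>0$, a time $T(r)$ such that $\|z(t_0)\|\leq r$ implies $\|z(t)\|\leq b$ for all $t\geq t_0+T(r)$. Neither $b$ nor $T(r)$ may depend on $t_0$, the disturbance, or the admissible switching signal.

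\section{Controller and Update Laws\label{sec:controller}}

A switching signal $\sigma:[0,\infty)\to\{a,u\}$ records whether feedback is available ($a$) or unavailable ($u$). It is right continuous and piecewise constant, meaning that each bounded interval contains finitely many switches. The observer, predictor, and controller of \cite{Chen} can be written together as
\begin{align*}
\dot{\hat x}&=f(\hat x,t)+v+v_r,\\
v&=\dot{\bar x}_d-f(\hat x,t)-k_1e_1-v_r,\\
v_r&=\begin{cases}k_2e_2+\bar d\sgn(e_2),&\sigma=a,\\0,&\sigma=u,\end{cases}
\end{align*}
where $k_1,k_2\in\mathbb{R}^{n\times n}$ are positive definite gains and $\sgn$ acts componentwise. With (\ref{eq:plant}) and (\ref{eq:errors}), these laws give the error system
\begin{align}
\dot e_1&=-k_1e_1,\label{eq:e1}\\
\dot e_2&=f(x,t)-f(\hat x,t)+d-v_r.\label{eq:e2}
\end{align}

A solution is a locally absolutely continuous function that satisfies (\ref{eq:e1}) and (\ref{eq:e2}) almost everywhere, where $\sgn(0)$ may take any value in $[-1,1]$. Filippov solutions of the sliding-mode observer are thus included. For every such choice,
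\begin{equation}
e_2^T\sgn(e_2)=\sum_{j=1}^n|e_{2,j}|\geq\|e_2\|.\label{eq:sgn}
\end{equation}

\section{Switched System Analysis\label{sec:analysis}}

Call a maximal interval on which $\sigma=u$ an \emph{outage}. The $i$th outage is written $[t_i^u,t_{i+1}^a)$, and its length, possibly infinite, is $\Delta t_i^u$. Let $\underline{k}_j>0$ be the least eigenvalue of $k_j$, or of its symmetric part if $k_j$ is not symmetric.

\begin{assumption}\label{ass:lip}
There is a constant $c$ with $0<c<\underline{k}_2$ such that $\|f(x,t)-f(\hat x,t)\|\leq c\|e_2\|$ along the solutions under consideration.
\end{assumption}

This is the Lipschitz and gain condition that \cite{Chen} introduces within its proof in order to define the rates $\lambda_s$ and $\lambda_u$ in its theorem (see also Remark \ref{rem:lip}). With the same rates, let
\begin{gather*}
\lambda_s\triangleq2\min\{\underline{k}_1,\underline{k}_2-c\},\qquad\lambda_u\triangleq2c+1,\\
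V(t)\triangleq\tfrac12\|z(t)\|^2,\qquad\beta\triangleq\frac{\bar d^2}{2\lambda_u}.
\end{gather*}
A positive number divided by zero is read as $+\infty$. Differential inequalities are integrated in the usual way: if $w$ is absolutely continuous, $\mu$ is piecewise constant, and $\dot w\leq\mu w$ almost everywhere, then $w\exp(-\int\mu)$ has a nonpositive derivative almost everywhere and hence does not increase.

\begin{thm}\label{thm:main}
Let $V_M>0$, and let $z$ solve (\ref{eq:e1}) and (\ref{eq:e2}) for a piecewise constant, right continuous switching signal. Suppose that Assumption \ref{ass:lip} holds and that every outage satisfies the maximum dwell time condition
\begin{equation}
\Delta t_i^u\leq\frac{1}{\lambda_u}\ln\frac{V_M+\beta}{V(t_i^u)+\beta}.\label{eq:max}
\end{equation}
Then, for all $t\geq t_0\geq0$,
\begin{equation}
V(t)\leq\max\left\{V(t_0)e^{-\lambda_s(t-t_0)},\,V_M\right\}.\label{eq:bound}
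\end{equation}
In particular, these solutions are globally uniformly ultimately bounded, with $b=\sqrt{2V_M}$ and $T(r)=\frac{2}{\lambda_s}\ln\max\{r/b,1\}$.
\end{thm}

\begin{IEEEproof}
In $\dot V=e_1^T\dot e_1+e_2^T\dot e_2$, the drift and the disturbance contribute at most $c\|e_2\|^2+\bar d\|e_2\|$. With feedback, the sliding-mode term cancels $\bar d\|e_2\|$ by (\ref{eq:sgn}). Without feedback, use $\bar d\|e_2\|\leq\frac12\|e_2\|^2+\frac12\bar d^2$. Thus, almost everywhere,
\begin{align}
\sigma=a:\ \ \dot V&\leq-\underline{k}_1\|e_1\|^2-(\underline{k}_2-c)\|e_2\|^2\leq-\lambda_sV,\label{eq:a}\\
\sigma=u:\ \ \dot V&\leq(c+\tfrac12)\|e_2\|^2+\tfrac12\bar d^2\leq\lambda_u(V+\beta).\label{eq:u}
\end{align}

Fix $t$. If no outage begins in $[0,t]$, then (\ref{eq:a}) gives $V(t)\leq V(t_0)e^{-\lambda_s(t-t_0)}$. Otherwise, let $t_i^u\leq t$ be the start of the latest one. On $[t_i^u,t]$, the function $V+\beta$ obeys (\ref{eq:u}) for a time $\tau\leq\Delta t_i^u$, and by (\ref{eq:a}) it does not increase afterward. Hence, by (\ref{eq:max}),
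\begin{equation}
V(t)+\beta\leq\left(V(t_i^u)+\beta\right)e^{\lambda_u\tau}\leq V_M+\beta.\label{eq:last}
\end{equation}
In both cases (\ref{eq:bound}) holds.
\end{IEEEproof}

Theorem 1 of \cite{Chen} asserts global uniform ultimate boundedness under (\ref{eq:max}) and two further hypotheses. One is that feedback is available at $t_1^a=0$. The other is the minimum dwell time condition
\begin{equation}
t_i^u-t_i^a\geq-\frac{1}{\lambda_s}\ln\min\left\{\frac{V_T}{V(t_i^a)},1\right\},\label{eq:min}
\end{equation}
where $0<V_T<V_M$. That theorem is therefore a special case of Theorem \ref{thm:main}. Nothing in the rest of the paper is needed for its proof.

\begin{rem}\label{rem:min}
Condition (\ref{eq:min}) remains useful for planning. Under (\ref{eq:max}), an outage can begin only if $V(t_i^u)<V_M$, and a brief visit to $\mathcal{F}$ may permit only a brief outage. If (\ref{eq:min}) is also imposed, then (\ref{eq:a}) recovers the threshold property of \cite{Chen},
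\[
V(t_i^u)\leq V(t_i^a)e^{-\lambda_s(t_i^u-t_i^a)}\leq V_T.
\]
The time allowed by (\ref{eq:max}) is then at least $\frac{1}{\lambda_u}\ln\frac{V_M+\beta}{V_T+\beta}$ in every cycle.
\end{rem}

\begin{rem}\label{rem:lip}
The proof uses the solution only on $[0,t]$. The bound (\ref{eq:bound}) therefore holds on any interval of existence and excludes finite escape of $z$.

Assumption \ref{ass:lip} holds for all solutions if $f(\cdot,t)$ is globally Lipschitz with constant $c<\underline{k}_2$ for each $t$. For a given initial error, and under (\ref{eq:max}), it is enough that $c$ be valid on the closed ball about $\bar x_d(t)$ of a fixed radius $\rho>2\sqrt{\max\{V(0),V_M\}}$. Indeed, $x$ and $\hat x$ lie within $\|e_1\|+\|e_2\|\leq2\sqrt V$ of $\bar x_d$. If $2\sqrt V$ first reached $\rho$ at time $t$, then (\ref{eq:bound}) on $[0,t]$ would give $2\sqrt{V(t)}<\rho$, a contradiction.

Local Lipschitz continuity with no such constant would not suffice. Take $n=1$, $f(x,t)=x^3$, $d=\bar d$, $\hat x=\bar x_d=0$, and $\sigma\equiv a$. Then $\dot e_2=e_2^3-k_2e_2$ for $e_2>0$, and the solution escapes in finite time if $e_2(0)>\sqrt{k_2}$.
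\end{rem}

\section{Switching Trajectory Design\label{sec:trajectory}}

When switching is caused by $x$ entering and leaving $\mathcal{F}$, condition (\ref{eq:max}) must be enforced through the reference. The rule in \cite{Chen} is to bring $\bar x_d$ to a depth of $2\sqrt{V_M}$ inside $\mathcal{F}$ at the deadline. Under Assumption \ref{ass:lip}, this rule also follows from (\ref{eq:last}), without (\ref{eq:min}).

Suppose that the right side of (\ref{eq:max}) is a finite number $\tau_i>0$, and set $t^*\triangleq t_i^u+\tau_i$. Suppose also that $\mathcal{F}$ contains the closed ball of radius $2\sqrt{V_M}$ about $\bar x_d(t^*)$. If the outage continued beyond $t^*$, then integrating (\ref{eq:u}) would give (\ref{eq:last}) with $t=t^*$ and $\tau=\tau_i$. It would follow that
\[
\|x(t^*)-\bar x_d(t^*)\|\leq2\sqrt{V(t^*)}\leq2\sqrt{V_M},
\]
which places $x(t^*)$ in $\mathcal{F}$ in the middle of an outage. This contradiction shows that (\ref{eq:max}) holds.

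\section{Conclusion}

Under the Lipschitz and gain condition of \cite{Chen}, ultimate boundedness of the switched error system follows from two derivative bounds and the maximum dwell time condition for the latest outage. The minimum dwell time condition is not needed for boundedness, even when the estimate is never reset. Its role is to guarantee a fixed allowance of time outside the feedback region in each cycle.

\appendix

The same argument, applied with the standard Gr\"onwall estimate for $\|z\|$ (cf.\ \cite{Khalil}), gives a sharp dwell time. The appendix of \cite{Chen} contains a related improvement for single integrator dynamics. With $b=\sqrt{2V_M}$ and $r_i\triangleq\|z(t_i^u)\|$, Theorem \ref{thm:main} remains true when (\ref{eq:max}) is replaced by
\begin{equation}
\Delta t_i^u\leq\frac1c\ln\frac{cb+\bar d}{cr_i+\bar d}.\label{eq:sharp}
\end{equation}
To see this, let $W\triangleq c\|z\|+\bar d$, which is locally absolutely continuous. During an outage $\dot V\leq c\|z\|^2+\bar d\|z\|$, so $\dot W\leq cW$ at almost every time with $z\neq0$. At times with $z=0$, the function $W$ is at its minimum, so $\dot W=0\leq cW$ wherever the derivative exists. With feedback, $W$ does not increase, by (\ref{eq:a}). Thus (\ref{eq:last}) is replaced by $W(t)\leq W(t_i^u)e^{c\tau}\leq cb+\bar d$, which again says that $V(t)\leq V_M$.

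Condition (\ref{eq:max}) implies (\ref{eq:sharp}). It forces $r_i<b$, and the right sides of the two conditions are, respectively,
\[
\int_{r_i}^{b}\frac{s\,ds}{s(cs+\bar d)+\frac12(s-\bar d)^2}
\quad\text{and}\quad
\int_{r_i}^{b}\frac{ds}{cs+\bar d}.
\]

Finally, take $n=1$, $f(x,t)=cx$, $d=\bar d$, $e_1=0$, and $e_2(t_i^u)=r_i\in[0,b)$. Then $\dot W=cW$ throughout the outage, so $V$ exceeds $V_M$ if (\ref{eq:sharp}) fails. Hence no larger dwell time depending only on $c$, $\bar d$, $V_M$, and $r_i$ can guarantee (\ref{eq:bound}).

\end{document}
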